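# The Performance Gap Determines How Much Knowledge Must Be Transferred

Claude

*Autonomous unpublished manuscript*

## Abstract

A source domain can help a target domain by handing over its examples or by handing over a trained model. We determine how much it has to hand over. The setting is linear prediction in dimension $d$ with a convex Lipschitz loss and regularization $\lambda\|h\|^2$. The source publishes an arbitrary summary without seeing the target, and the target must then solve the joint training problem to accuracy $\epsilon$. We show that the optimal size of the summary is governed by the performance gap $\nabla$ of Wang et al. (2023). For the hinge loss, the logistic loss and a family of $\beta$-smooth losses between them, it is

$$\frac{d}{\lambda\epsilon}\,\min\Big\{1,\ \beta\nabla,\ \nabla\sqrt{\lambda d/\epsilon}\Big\}$$

bits, up to polylogarithmic factors. This holds whenever the dimension is at least logarithmic and the gap exceeds $\epsilon+\lambda/\beta^2$ by a polylogarithmic factor. In high dimension we also prove a lower bound without logarithms for every nontrivial smooth loss. One hypothesis and a few annotated examples attain these bounds. The results also determine the one-pass space complexity of training support vector machines, for which the best lower bound we know of was $\Omega(\epsilon^{-1/2})$.

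## 1. Introduction

Transfer learning methods differ in what they move from one domain to another. Instance transfer trains on a weighted union of the source and target samples, so it needs the source data. Hypothesis transfer uses only models trained on the source, which are much easier to store and distribute. Practice has produced many compromises, such as a model with its Fisher matrix or a model with a few stored examples.

Wang et al. (2023) analyze both mechanisms for regularized linear predictors. They measure task similarity by the *performance gap*, the amount that each task loses by using the optimal model of the other. They use the gap to bound the norm of the learned hypothesis, separately for each mechanism. Their analysis does not compare the mechanisms and contains no lower bounds. It therefore leaves open whether the gap reflects a cost that every algorithm must pay.

We address both points through one question: *how much information must a source release so that any later target can match joint training on the full data?* We place no restriction on the form of the summary or on computation. Counted in vectors of $\mathbb R^d$, and up to polylogarithmic factors, the answer has three regimes.

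| Regime | Vectors necessary and sufficient |
|---|---|
| $\beta\nabla\le1$ (e.g., logistic loss) and $d\ge\beta^2\epsilon/\lambda$ | $\beta\nabla/(\lambda\epsilon)$ |
| $\beta\nabla\ge1$ (e.g., hinge loss) and $d\ge\epsilon/(\lambda\nabla^2)$ | $1/(\lambda\epsilon)$ |
| smaller $d$, down to logarithmic | $\nabla\sqrt d/(\sqrt\lambda\,\epsilon^{3/2})$ |

This gives the gap an operational meaning. The statistical accuracy of a sample of size $N$ is $\epsilon\approx1/(\lambda N)$. At this accuracy the first row says that, for a smooth loss, the gap is the fraction of the source sample that must be transferred in the worst case. The second row says that for the hinge loss in high dimension, a small gap saves essentially nothing.

The lower bounds are our main technical contribution. We build a source sample that stores a lookup table. A target example supplies an address, and the jointly trained hypothesis displays the entry at that address. Storing one entry per example gives a table with only about $(\lambda\epsilon)^{-1/2}$ entries. We store the Hadamard transform of the table instead, and use the nonlinearity of the loss to invert it during training.

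Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives the algorithm, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Transfer learning

Kuzborskij and Orabona (2013) analyze hypothesis transfer by regularization toward a source model. Hanneke and Kpotufe (2024) and Chen and Feng (2026) study the statistical value of combining source and target samples when both are available. Kirkpatrick et al. (2017) and Matena and Raffel (2022) summarize a task by a model and a quadratic penalty, while Buzzega et al. (2020) store examples with the model's past outputs.

The closest work to our algorithm is the knowledge-adaptation prior of Khan and Swaroop (2021). The identity in Lemma 11, and the idea of evaluating it on a subset of the examples, are essentially theirs. The same correction is the control variate of Johnson and Zhang (2013). Given this identity, the first two terms of our upper bound follow from standard stability arguments (Bousquet and Elisseeff, 2002; Srebro et al., 2010; Shalev-Shwartz and Ben-David, 2014, Chapter 13). What we add is the third term and the proof that no summary does better.

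### 2.2 Multitask learning and memory

Arjevani and Shamir (2015) and Dagan et al. (2019) prove $\Omega(d^2)$ lower bounds for one-round distributed optimization and for streaming linear prediction. Our bounds can be much larger than $d^2$, and they identify the dependence on accuracy and task similarity. Chen et al. (2022) show that continual PAC learning can require memory linear in the number of tasks. Their learner must be accurate on every task, whereas ours minimizes a weighted average.

Andoni et al. (2020) study the space needed to train a support vector machine in one pass. Sampling uses $O(d/(\lambda\epsilon))$ words, and their lower bound for optimization is $\Omega(\epsilon^{-1/2})$. Stronger lower bounds are known for the different problem of evaluating the objective at a query point (Andoni et al., 2020; Li et al., 2020). The use of Walsh–Hadamard structure to encode many bits in a sum of ridge functions comes from Li et al. (2020). We also use the classical expression of parity as an alternating sum of thresholds (Muroga, 1971) and the entropy bound for random access codes (Ambainis et al., 2002).

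## 3. Preliminaries

### 3.1 Problem Settings

An example is a pair $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. Labels come from a fixed finite set, an assumption used only to count bits. The loss $\ell(t,y)\ge0$ is convex and 1-Lipschitz in $t$. It is $\beta$-smooth, meaning that its derivative in $t$ is $\beta$-Lipschitz, for some $\beta\in[1,\infty]$. The value $\beta=\infty$ imposes no smoothness.

A task $S$ is a weighted sample, that is, a finitely supported distribution. Let

$$\mathcal L_S(h)=\mathbb E_{z\sim S}\,\ell(\langle h,x\rangle,y),\qquad \mathcal V_S(h)=\mathcal L_S(h)+\lambda\|h\|^2,\qquad h_S=\arg\min\mathcal V_S .$$

For tasks $S_1,\dots,S_K$ and a probability vector $\Gamma=(\gamma_k)$, the joint objective is $F=\sum_k\gamma_k\mathcal V_{S_k}$, with minimizer $h^*$. For a source and a target this is the instance weighting objective of Wang et al. (2023). We call $h$ *$\epsilon$-optimal* if $F(h)\le F(h^*)+\epsilon$. By strong convexity, for every $h$ and every subgradient $f$ of $F$ at $h$,

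$$\lambda\|h-h^*\|^2\le F(h)-F(h^*),\qquad \|h-h^*\|\le\frac{\|f\|}{2\lambda}.\tag{1}$$

Throughout, $0<\lambda\le1/100$, $\;0<\epsilon\le\nabla\le1$, and $L=\log_2\frac1{\lambda\epsilon}$.

### 3.2 Definitions

**Definition 1 (Performance gap).** For two tasks, and for $K$ weighted tasks, let

$$\nabla(S,T)=\mathcal V_S(h_T)-\mathcal V_S(h_S)+\mathcal V_T(h_S)-\mathcal V_T(h_T),$$

$$\nabla_\Gamma=F(h^*)-\sum_k\gamma_k\mathcal V_{S_k}(h_{S_k}).$$

Up to normalization, the first is the instance transfer gap of Wang et al. (2023) for equal domain weights. We take the endpoint $\eta=1/2$ of their regularization parameter, where the two single-task objectives add up to the joint one. The second has the form of their parameter sharing gap.

For two tasks, $F(h_T)-\sum_k\gamma_k\min\mathcal V_{S_k}\le\nabla(S,T)$. Hence $\nabla_\Gamma\le\nabla(S,T)$, and the target reaches accuracy $\nabla(S,T)$ with no help from the source. This is why we assume $\epsilon\le\nabla$.

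**Definition 2 (Transfer complexity).** A protocol consists of an encoder and a decoder with shared randomness. The encoder maps a source $S$ to a string of fixed length. The decoder maps this string, a target $T$ and weights $\Gamma$ to a hypothesis. The transfer complexity $B=B_\ell(d,\lambda,\epsilon,\nabla)$ is the least length for which the output is $\epsilon$-optimal with probability at least $2/3$, for all $\Gamma$ and all $S,T$ with $\nabla(S,T)\le\nabla$.

**Definition 3 (Soft hinge).** A loss $\ell(t,y)=\varphi(yt)$ with $y\in\{\pm1\}$ is a *soft hinge of sharpness $\beta$* if it is $\beta$-smooth, $\varphi$ is non-increasing, $\inf\varphi=0$, $\varphi'(1/2)\le-1/4$, and

$$\big|\varphi'(t)+\mathbf 1\{t<1\}\big|\le e^{1-\beta|t-1|}\qquad(t\ne1).\tag{2}$$

The hinge loss has $\beta=\infty$ and the logistic loss has $\beta=1$. The functions $\beta^{-1}\ln(1+e^{\beta(1-t)})$ realize every value in between.

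## 4. Main Results

### 4.1 Transfer Learning

We begin with general smooth losses. If $\partial_t\ell(0,y)=0$ for all $y$, then $h=0$ is optimal for every task, so we exclude this case.

**Theorem 4.** *Let $\beta<\infty$ and suppose that $\partial_t\ell(0,y)\ne0$ for some $y$. There is a constant $C_\ell$, depending only on the loss, such that if $\lambda\le\epsilon\le\nabla/C_\ell$ and $d\ge C_\ell/\lambda$, then*

$$\frac1{C_\ell}\cdot\frac{d\,\nabla}{\lambda\epsilon}\ \le\ B\ \le\ C_\ell\cdot\frac{d\,\nabla}{\lambda\epsilon}\cdot L .$$

*The lower bound holds even if the target consists of one example.*

**Remark 5.** The factor $L$ is the number of bits used to round one coordinate. When $d$ is of order $1/\lambda$, the lower bound is $\Omega(d^2\nabla/\epsilon)$. A model and its full Hessian at this precision therefore cannot suffice once $\nabla/\epsilon$ is much larger than $L$, however they are used.

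For soft hinges we determine the dependence on all five parameters. Let

$$m_*=\frac1{\lambda\epsilon}\min\Big\{1,\ \beta\nabla,\ \nabla\sqrt{\lambda d/\epsilon}\Big\}.$$

**Theorem 6.** *There is an absolute constant $C$ such that, for every soft hinge of sharpness $\beta\in[1,\infty]$, if $d\ge CL$ and $\nabla\ge L^{C}(\epsilon+\lambda/\beta^2)$, then*

$$L^{-20}\,d\,m_*\ \le\ B\ \le\ C\,L^{3/2}\,d\,m_* .$$

*The lower bound holds even if the target has only three distinct examples.*

**Remark 7.** Both lower bounds use equal task weights. They use the decoder's output only through its signs on at least $d/2$ fixed test points. They therefore also apply to a decoder that outputs an arbitrary classifier and need only agree with $h^*$ on 97% of those points.

### 4.2 Multitask Learning

The upper bounds come from a result for any number of tasks.

**Theorem 8.** *For any loss as in Section 3.1, suppose that $\nabla_\Gamma\le\nabla$ and*

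$$m\ge\frac{64}{\lambda\epsilon}\min\Big\{1,\ \beta\nabla,\ \nabla\sqrt{\lambda dL/\epsilon}\Big\}.\tag{3}$$

*Algorithm 1 uses the averaged hypothesis $\sum_k\gamma_kh_{S_k}$ and $m$ annotated examples in total, and its output satisfies $\mathbb E F(\hat h)\le F(h^*)+\epsilon$.*

**Remark 9.** The number $m$ does not depend on $K$ or on the sample sizes. If tasks arrive in sequence, the average and the examples can be maintained by a running mean and reservoir sampling. Theorems 4 and 6 show that this amount of memory is nearly optimal already for two tasks.

**Corollary 10.** *Consider the hinge or logistic loss, under the conditions of Theorem 6 with $\nabla=1$. Up to a factor $L^{O(1)}$ and a counter for the stream length, the space needed to find an $\epsilon$-minimizer of the regularized empirical risk in one pass is*

$$\frac d{\lambda\epsilon}\min\Big\{1,\sqrt{\lambda d/\epsilon}\Big\}\ \text{ bits}.$$

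## 5. Algorithmic Instantiation

Write $h_k=h_{S_k}$. By optimality of $h_k$, each example $z$ of task $k$ has a subgradient $g_z\in[-1,1]$ of $\ell(\cdot,y)$ at $\langle h_k,x\rangle$ such that

$$\mathbb E_{z\sim S_k}[g_zx]+2\lambda h_k=0.\tag{4}$$

We regard examples as tagged by their task, and define the residual loss

$$D_z(h)=\ell(\langle h,x\rangle,y)-\ell(\langle h_k,x\rangle,y)-g_z\langle h-h_k,x\rangle .$$

It is a nonnegative, convex, 2-Lipschitz and $\beta$-smooth function of $\langle h,x\rangle$.

**Lemma 11.** *Let $\bar h=\sum_k\gamma_kh_k$, let $z\sim\sum_k\gamma_kS_k$, and put*

$$E(h)=\mathbb E_zD_z(h)+\lambda\|h-\bar h\|^2 .$$

*Then $F-E$ is constant and $\min E\le\nabla_\Gamma$.*

Instance transfer is thus hypothesis transfer with a residual loss, and the optimal value of this residual problem is at most the gap. The algorithm samples the residual loss.

**Algorithm 1 (Residual transfer).**

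1. Each task computes $h_k$ and the annotations $g_z$ in (4).
2. Form $\bar h$, and draw $m$ independent triples $(x_i,y_i,g_i)$ from $\sum_k\gamma_kS_k$.
3. Output
$$\hat h=\arg\min_h\ \frac1m\sum_{i=1}^m\big[\ell(\langle h,x_i\rangle,y_i)-g_i\langle h,x_i\rangle\big]+\lambda\|h-\bar h\|^2 .$$

**Remark 12.** Training on a reweighted subset of the source can be much more expensive. Take the logistic loss, a source of $N\ge1/\lambda$ orthonormal positive examples, the zero vector as target, and equal weights. The gap is at most $1/(2\lambda N)$, and each of the $N$ coordinates of $h^*$ is at least $1/(16\lambda N)$. A hypothesis trained on at most half the examples vanishes on the other coordinates, so by (1) its error is at least $1/(512\lambda N)$. To reach $\epsilon=1/(600\lambda N)$, a subset therefore needs more than $N/2$ examples. Algorithm 1 needs $O(1/\lambda)$.

## 6. Conclusion

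The performance gap determines, in the worst case, how much a source must reveal for a target to match joint training. Its effect depends sharply on the smoothness of the loss and on the dimension.

The results concern one-way transfer and the regularized joint objective. We have not optimized constants or logarithmic factors, and those in Theorem 6 are large. The regimes $d\ll L$ and $\nabla\ll\lambda/\beta^2$ remain open, as does the benefit of several rounds of interaction.

## Appendix A. Proof of Theoretical Results

### A.1 Upper Bounds

**Proof of Lemma 11.** Averaging the definition of $D_z$ and using (4) gives

$$\mathcal V_{S_k}(h)=\mathcal V_{S_k}(h_k)+\mathbb E_{z\sim S_k}D_z(h)+\lambda\|h-h_k\|^2.$$

Summing with weights $\gamma_k$,

$$F(h)=\sum_k\gamma_k\mathcal V_{S_k}(h_k)+\lambda\sum_k\gamma_k\|h_k-\bar h\|^2+E(h).$$

The middle term is a nonnegative constant, which proves both claims. ∎

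**Lemma 13.** *Let $z$ have finite support, and let $D_z(h)$ be a nonnegative, convex, 2-Lipschitz, $\beta$-smooth function of $\langle h,x\rangle$. Suppose that $E(h)=\mathbb E_zD_z(h)+\lambda\|h-\bar h\|^2$ has minimum at most $\nabla$. If $\hat h$ minimizes its empirical version $\hat E$ on $m$ independent examples and (3) holds, then $\mathbb E\,E(\hat h)\le\min E+\epsilon$.*

**Proof.** Put $\Delta=\mathbb E\,E(\hat h)-\min E$. Let $h'$ be the minimizer after $z_1$ is replaced by an independent copy $z_1'$. Since $\mathbb E\hat E(\hat h)\le\min E$, exchangeability gives

$$\Delta\le\mathbb E\big[D_{z_1}(h')-D_{z_1}(\hat h)\big],\qquad A:=\mathbb E D_{z_1}(h')\le\nabla+\Delta .\tag{5}$$

Let $G$ be the absolute right derivative of the scalar function defining $D_{z_1}$, evaluated at $h'$. Define $G'$ likewise for $D_{z_1'}$ at $\hat h$. They have the same distribution. Adding the strong convexity inequalities of the two empirical objectives and using convexity of the losses,

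$$2\lambda\|\hat h-h'\|^2\le\frac{G+G'}m\,\|\hat h-h'\|.$$

Therefore

$$\|\hat h-h'\|\le\frac{G+G'}{2\lambda m}\le\frac2{\lambda m},\qquad \Delta\le\mathbb E\big[G\|\hat h-h'\|\big]\le\frac{\mathbb EG^2}{\lambda m}.\tag{6}$$

We treat each term of the minimum in (3).

*First term.* Since $G\le2$, we have $\Delta\le4/(\lambda m)\le\epsilon$.

*Second term.* A nonnegative $\beta$-smooth function satisfies $f'^2\le2\beta f$. Hence

$$\Delta\le\frac{2\beta A}{\lambda m}\le\frac{\epsilon}{32\nabla}(\nabla+\Delta),$$

and $\epsilon\le\nabla$ gives $\Delta\le\epsilon$.

*Third term.* Let $s=\sqrt{\epsilon/(\lambda dL)}$, and split $D=(D-s)_++\min\{D,s\}$ in (5). By (6) and Markov's inequality, the first part contributes at most

$$\frac4{\lambda m}\Pr\big(D_{z_1}(h')>s\big)\le\frac{4A}{\lambda ms}\le\frac{\epsilon A}{16\nabla}.$$

For the second part, let $X_h=\min\{D_z(h),s\}$, with mean $\mu_h$ and empirical mean $\hat\mu_h$. Its contribution is $\mathbb E[\mu_{\hat h}-\hat\mu_{\hat h}]$. Put $\eta=\epsilon/(4\nabla)$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives, for each fixed $h$,

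$$\mathbb E\exp\Big(\frac{\eta m}s\big[(1-\eta/2)\mu_h-\hat\mu_h\big]\Big)\le1 .$$

The expression in square brackets is 4-Lipschitz in $h$. The hypothesis $\hat h$ lies within $1/\lambda$ of $\bar h$, and this ball has an $(\epsilon/32)$-net with at most $(1+64/(\lambda\epsilon))^d\le e^{2dL}$ points. Summing over the net and applying Jensen's inequality,

$$\mathbb E[\mu_{\hat h}-\hat\mu_{\hat h}]\le\frac{\eta A}2+\frac{2sdL}{\eta m}+\frac\epsilon8\le\frac{\epsilon A}{8\nabla}+\frac\epsilon4 .$$

Altogether $\Delta\le\frac{3\epsilon}{16\nabla}(\nabla+\Delta)+\frac\epsilon4$, so $\Delta\le\epsilon$. ∎

**Proof of Theorem 8.** Combine Lemmas 11 and 13. ∎

**Proof of the upper bounds in Theorems 4 and 6.** Choose $m$ by (3) for accuracy $\epsilon/6$. The source sends $h_S$ and $m$ independent annotated examples. The target simulates a sample from the mixture: for each draw it takes either the next source example or one of its own, with the probabilities in $\Gamma$. By Markov's inequality, Algorithm 1 is $(\epsilon/2)$-optimal with probability at least $2/3$.

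It remains to round. The quantities $x_i$, $g_i$ and $h_S$ lie in balls of radii $1$, $1$ and $1/(2\lambda)$. Replace each by a point within distance $\delta$ in the same ball. The exact and rounded minimizers both have norm at most $2/\lambda$, and on that ball the two objectives differ by at most $7\delta/\lambda$. By strong convexity the minimizers differ by at most $3\sqrt\delta/\lambda$.

Since $F$ is 5-Lipschitz on the ball, $\delta=(\lambda\epsilon/30)^2$ costs at most $\epsilon/2$. Each vector then takes $O(dL)$ bits, so $B=O(mdL)$. ∎

### A.2 Retrieving a Table

In both lower bounds the last $d'$ coordinates of a hypothesis hold a table entry. Set $r=10\sqrt{\epsilon/\lambda}$.

**Lemma 14.** *Let $c_1,\dots,c_J$ be independent and uniform in $\{\pm1\}^{d'}$, and let $T_1,\dots,T_J$ be fixed targets. Suppose that with probability at least $0.99$ over $c$ there is a source $S_c$ such that, for every $j$:*

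1. *$\nabla(S_c,T_j)\le\nabla$;*
2. *$\frac12(\mathcal V_{S_c}+\mathcal V_{T_j})$ has a subgradient of norm at most $2\sqrt{\lambda\epsilon}$ at some point whose last $d'$ coordinates equal $rc_j/\sqrt{d'}$.*

*Then $B\ge Jd'/40$.*

**Proof.** By (1), an $\epsilon$-optimal hypothesis is within $2\sqrt{\epsilon/\lambda}=r/5$ of the point in item 2. Each wrong sign contributes at least $r^2/d'$ to the squared distance. So its last $d'$ signs disagree with $c_j$ in at most a $1/25$ fraction of places.

Send the encoding of $S_c$, or a fixed string if no such source exists. Running the decoder on $T_j$ recovers a uniformly random bit of the table with probability at least $0.99\cdot\frac23\cdot0.96>0.6$. The bits are independent, so conditionally on the shared randomness, their mutual informations with the message sum to at most $B$. Fano's inequality and concavity of the binary entropy $H_2$ give

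$$B\ge Jd'\big(1-H_2(0.6)\big)\ge Jd'/40 .\qquad∎$$

We will store vectors of the form $\hat c=(nd')^{-1/2}\sum\pm c_j$, with fixed signs and at most $n$ distinct terms. For every fixed unit vector $e$ and $t\ge0$,

$$\Pr(\langle e,\hat c\rangle>t)\le e^{-d't^2/2},\qquad \Pr(\|\hat c\|>6)\le5^{d'}e^{-9d'/2}\le e^{-2d'}.\tag{7}$$

The first bound is Hoeffding's inequality. The second follows from it by a $1/2$-net of the sphere.

We also use the following standard fact. A $J\times d'$ matrix of independent uniform signs has operator norm at most $C_0(\sqrt J+\sqrt{d'})$ with probability at least $0.999$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5).

### A.3 Smooth Losses

**Proof of the lower bound in Theorem 4.** Give every example the same label, chosen so that $\varphi=\ell(\cdot,y)$ has $\varphi'(0)\neq0$. Negating all features if necessary, assume $\varphi'(0)=-2\mu<0$. Implied constants depend only on the loss, and $C_\ell$ is taken large.

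*Step 1: parameters.* For independent uniform signs $\sigma_1,\sigma_2,\sigma_3$, let

$$\rho=-\mathbb E\big[\sigma_1\sigma_2\sigma_3\,\varphi'(\tau(\sigma_1+\sigma_2+\sigma_3))\big],\qquad \rho'=\mathbb E\big[\sigma_1\varphi'(\tau(\sigma_1+\sigma_2+\sigma_3))\big]\in[0,1].$$

As $\tau\to\infty$, $\rho$ tends to $(\varphi'(\infty)-\varphi'(-\infty))/4$. This is positive, because $\varphi\ge0$ forces $\varphi'(\infty)\ge0$. Fix $\tau\ge1$ with $\rho>0$, and put

$$\omega=\frac{\mu^2\nabla}{25\beta},\qquad M=\Big\lceil\frac{30\beta\tau^2}{\omega}\Big\rceil .$$

Let $Q$ be the largest power of two with $n:=Q^3\le\rho^2/(480^2M^2\lambda\epsilon)$. It exists because $\nabla^2/(\lambda\epsilon)\ge C_\ell^2$. Set

$$J=Mn\asymp\frac{\nabla}{\lambda\epsilon},\qquad\alpha^2=\frac{\omega}{3Q\lambda},\qquad\kappa=\frac{40M\sqrt{n\lambda\epsilon}}{\rho}\le\frac1{12}.$$

Since $\epsilon\ge\lambda$, we have $J\le\lambda^{-2}$ and

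$$Q=O\big((\nabla/\lambda)^{2/3}\big)=O\big(C_\ell^{-1/3}\,\nabla/\lambda\big).$$

Consequently $3\tau^2/\alpha^2\le1/4$ and $d':=d-3QM\ge d/2$.

*Step 2: the source.* Write $h=(a,w)$, where $w\in\mathbb R^{d'}$ and $a$ has coordinates indexed by $(b,j,i)\in[M]\times[3]\times[Q]$. Let $H$ be a $Q\times Q$ Hadamard matrix, and let $\mathbf H=H^{\otimes3}$. Index the table by $(b,v)\in[M]\times[Q]^3$, and define

$$\hat c_{b,u}=(nd')^{-1/2}\sum_v\mathbf H_{uv}\,c_{b,v}.$$

The source is uniform on the examples

$$x_{b,u,\sigma}=\Big(\frac\tau\alpha\sum_{j=1}^3\sigma_je_{b,j,u_j},\ \ \kappa\,\sigma_1\sigma_2\sigma_3\,\hat c_{b,u}\Big),\qquad\sigma\in\{\pm1\}^3 .$$

By (7), all of them have norm at most 1, except with probability $Je^{-2d'}\le0.001$. The source is invariant under $x\mapsto-x$, so $h_S=0$.

Averaging over $\sigma$ shows that the second moment matrix of the source is block diagonal. Its first block is $3\tau^2\lambda/(M\omega)$ times the identity. Its second block is

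$$\frac{\kappa^2}{Jd'}\sum_{b,v}c_{b,v}c_{b,v}^\top,$$

which has norm $O(1/J+1/d')=O(\lambda/C_\ell)$ with probability at least $0.999$. On these events both blocks have norm at most $\lambda/(10\beta)$. Hence

$$\operatorname{grad}\mathcal L_S\text{ is }(\lambda/10)\text{-Lipschitz}.\tag{8}$$

*Step 3: the target.* Fix $(b,v)$. Let $a^\circ_{b,j,i}=\alpha H_{iv_j}$, with all other blocks zero. Then $\lambda\|a^\circ\|^2=\omega$.

We compute $\operatorname{grad}\mathcal L_S$ at $(a^\circ,0)$. Examples outside block $b$ have prediction zero and mean zero, so they contribute nothing. In block $b$, substitute $\sigma_j'=\sigma_jH_{u_jv_j}$, which makes the prediction $\tau\sum_j\sigma_j'$. Using $\sum_u\mathbf H_{uv}\hat c_{b,u}=\sqrt{n/d'}\,c_{b,v}$, we obtain

$$\operatorname{grad}\mathcal L_S(a^\circ,0)=\Big(\nu a^\circ,\ -\frac{\rho\kappa}{M\sqrt{nd'}}\,c_{b,v}\Big)=(\nu a^\circ,\ -4\lambda w^\circ),\tag{9}$$

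where $\nu=3\tau\rho'\lambda/(M\omega)\in[0,\lambda]$ and $w^\circ=rc_{b,v}/\sqrt{d'}$.

On $[0,\mu/\beta]$ we have $-\varphi'\ge\mu$. By continuity there is $\theta\in(0,5\omega/\mu]$ with

$$-\theta\varphi'(\theta)=(4\lambda+\nu)\|a^\circ\|^2\le5\omega.$$

The target is the single example $x_T=(\theta a^\circ/\|a^\circ\|^2,\,0)$. It does not depend on $c$, and $\|x_T\|^2\le\lambda\nabla$. For every $w$,

$$\operatorname{grad}\mathcal L_T(a^\circ,w)=\big(-(4\lambda+\nu)a^\circ,\ 0\big).\tag{10}$$

*Step 4: retrieval.* Here $F=\frac12\mathcal L_S+\frac12\mathcal L_T+\lambda\|h\|^2$. By (9) and (10), its gradient at $(a^\circ,w^\circ)$ equals

$$\tfrac12\big[\operatorname{grad}\mathcal L_S(a^\circ,w^\circ)-\operatorname{grad}\mathcal L_S(a^\circ,0)\big].$$

By (8), this has norm at most $\lambda r/20\le2\sqrt{\lambda\epsilon}$.

*Step 5: the gap.* We have $\|h_T\|\le\|x_T\|/(2\lambda)$. Since $h_S=0$, the Lipschitz property of the loss and (8) give

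$$\nabla(S,T)\le\|x_T\|\,\|h_T\|+2\lambda\|h_T\|^2\le\|x_T\|^2/\lambda\le\nabla .$$

Lemma 14 now yields $B\ge Jd'/40=\Omega(d\nabla/(\lambda\epsilon))$. ∎

### A.4 Soft Hinges

The previous construction uses polynomially many address coordinates. We now use $O(L)$ of them, and invert the Hadamard transform by computing parities with thresholds.

**Proof of the lower bound in Theorem 6.** All labels are $+1$ and all implied constants are absolute. The hypothesis implies $\epsilon\le L^{-C}$, hence $L\ge C$, so we may assume that $L$ is large. For $\beta=\infty$, read $1/\beta$ and $e^{-\beta s}$ as zero.

*Step 1: parameters.* Put

$$\omega=\frac{\nabla}{L^9},\qquad s=L^2\max\Big\{\omega,\ \frac1\beta,\ \sqrt{\frac{\epsilon}{\lambda d}}\Big\},\qquad\pi=\frac{\omega}{L^5s}.$$

For $C\ge23$ we have $L^{14}(\epsilon+\lambda/\beta^2)\le\omega\le L^{-9}$. It follows that

$$\lambda s^2\le\frac{\omega}{L^5},\qquad\pi\le L^{-7},\qquad\frac{\pi^2}{\lambda\epsilon L^3}\ge\frac{\omega}{\epsilon L^8}\ge2 .\tag{11}$$

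Choose three powers of two:

- $n=2^p$ is the largest that is at most $\pi^2/(\lambda\epsilon L^3)$;
- $2^q$ is the largest that is at most $1/(8\pi)$;
- $N$ is the smallest that is at least $pn/\pi$.

Then $1\le p\le L$, $\;q\le L/2$ and $2^qn\le2^L$. Set

$$k=1+p+2q\le3L,\qquad d'=d-1-k\ge d/2,$$

$$\alpha^2=\frac{\omega}{\lambda k},\qquad\kappa=\frac{8\lambda Nr}{\sqrt n}\le\frac{160}{\sqrt L}\le\frac1{12}.$$

Write $h=(2t,a,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d'}$.

*Step 2: the source.* Index the table by $b\in\{0,1\}^q$ and $v\in\{0,1\}^p\setminus\{0\}$. For $u\in\{0,1\}^p$, let

$$\hat c_{b,u}=(nd')^{-1/2}\sum_{v\ne0}(-1)^{\langle u,v\rangle}c_{b,v}.$$

With probability at least $1-2^Le^{-2d'}-2\cdot4^Le^{-2L}\ge0.99$, for all indices,

$$\|\hat c_{b',u}\|\le6,\qquad\frac{|\langle c_{b,v},\hat c_{b',u}\rangle|}{\sqrt{d'}}\le\frac1{\sqrt n}+2\sqrt{\frac L{d'}}.\tag{12}$$

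For the second bound, remove the term $c_{b,v}$ from $\hat c_{b',u}$ if it is present, condition on $c_{b,v}$, and apply (7). Assume (12) from now on.

For each $i=(b',u,l)$ with $l\in[p]$, define a *table example*

$$x_i=\Big(\tfrac12,\ \tfrac s\alpha\zeta_i,\ \kappa(-1)^l\hat c_{b',u}\Big),\qquad\zeta_i=\big(l-\tfrac12,\ -u,\ p(\mathbf 1-b'),\ pb'\big).$$

We have $\|\zeta_i\|^2\le k^3$, and $s^2k^3/\alpha^2=\lambda s^2k^4/\omega=O(1/L)$ by (11). Hence $\|x_i\|\le1$.

The source is an unweighted sample of size $N$. It contains the $2^qpn\le N/8$ table examples, $N/2$ copies of $(\frac12,0,0)$ and $N/4$ copies of $(-\frac12,0,0)$. The rest are zero vectors. Up to an additive constant,

$$\mathcal V_S(h)=P(t)+\Lambda(h)+\lambda\|a\|^2+\lambda\|w\|^2,$$

where

$$P(t)=\tfrac12\varphi(t)+\tfrac14\varphi(-t)+4\lambda t^2,\qquad\Lambda(h)=\frac1N\sum_i\varphi(\langle h,x_i\rangle).$$

The function $P$ holds $t$ near 1. Indeed, by (2) and $\lambda\le1/100$, its subgradients satisfy

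$$P'(t)>\tfrac18\ \text{ for }t>1+4/\beta,\qquad P'(t)<-\tfrac18\ \text{ for }t<1-4/\beta.\tag{13}$$

*Step 3: the target.* Fix $(b,v)$. Let $\xi=(1,v,b,\mathbf 1-b)$ and $a^\circ=\alpha\xi$, so that $\lambda\|a^\circ\|^2\le\omega$. Then

$$\langle\xi,\zeta_i\rangle=l-\tfrac12-\langle u,v\rangle+p\,\|b-b'\|_1 .$$

This number is at least $-p$ and has absolute value at least $1/2$. It is negative exactly when $b'=b$ and $l\le\langle u,v\rangle$. Call those examples *active*. Their total weight is at most $pn/N\le\pi$.

Since $-\varphi'\ge1/4$ on $[0,1/2]$, there is $\theta\in(0,1/2]$ with $-\theta\varphi'(\theta)=16\lambda\|a^\circ\|^2$. Put $x^\circ=\theta a^\circ/\|a^\circ\|^2$. Then $\|x^\circ\|\le64\sqrt{\lambda\omega}\le1$, and $a^\circ$ minimizes

$$\tfrac18\varphi(\langle a,x^\circ\rangle)+\lambda\|a\|^2 .$$

The target contains $N/2$ copies of $(\frac12,0,0)$, $N/4$ copies of $(-\frac12,0,0)$ and $N/4$ copies of $(0,x^\circ,0)$. It does not depend on $c$. Up to an additive constant,

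$$F(h)=P(t)+\tfrac12\Lambda(h)+\tfrac18\varphi(\langle a,x^\circ\rangle)+\lambda\|a\|^2+\lambda\|w\|^2 .$$

*Step 4: retrieval.* Let $\tilde F$ be $F$ with $\Lambda$ replaced by the affine function

$$\frac1N\sum_{i\text{ active}}(1-\langle h,x_i\rangle).$$

The function $\tilde F$ separates over $t$, $a$ and $w$. Let $\tilde h=(2\tilde t,\tilde a,\tilde w)$ be its minimizer.

The added linear term in $t$ has slope at most $\pi/2$ in absolute value, so (13) gives $|\tilde t-1|\le4/\beta$. The added linear term in $a$ has norm at most $\pi sk^{3/2}/(2\alpha)$, so

$$\|\tilde a-a^\circ\|\le\frac{\pi sk^{3/2}}{4\lambda\alpha}.$$

For $\tilde w$, use $\sum_{l=1}^j(-1)^l=((-1)^j-1)/2$, the identity $\sum_u\hat c_{b,u}=0$, and orthogonality of characters:

$$\tilde w=\frac{\kappa}{4\lambda N}\sum_u\frac{(-1)^{\langle u,v\rangle}-1}{2}\,\hat c_{b,u}=\frac{\kappa\sqrt n}{8\lambda N}\cdot\frac{c_{b,v}}{\sqrt{d'}}=\frac{r\,c_{b,v}}{\sqrt{d'}} .$$

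We next check that the linearization is accurate at $\tilde h$. By (12), every table example satisfies

$$\big|\langle\tilde h,x_i\rangle-1-s\langle\xi,\zeta_i\rangle\big|\le\frac4\beta+\frac{\pi s^2k^3}{4\lambda\alpha^2}+\frac r{\sqrt n}+2r\sqrt{\frac L{d'}} .$$

The four terms are, respectively,

$$O(s/L^2),\qquad \frac{sk^4}{4L^5}=O(s/L),\qquad O\Big(\frac{s\epsilon L^{13/2}}{\omega}\Big)=O(s/L),\qquad O(s/L^{3/2}).$$

Their sum is at most $s/4$. So active examples have prediction at most $1-s/4$, and all other table examples have prediction at least $1+s/4$.

By (2), the gradient of $F-\tilde F$ at $\tilde h$ has norm at most

$$e^{1-\beta s/4}\le e^{1-L^2/4}\le\lambda\epsilon .$$

As $\tilde h$ minimizes $\tilde F$, this verifies item 2 of Lemma 14.

*Step 5: the gap.* The target objective is

$$\mathcal V_T(h)=P(t)+\tfrac14\varphi(\langle a,x^\circ\rangle)+\lambda\|a\|^2+\lambda\|w\|^2.$$

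Its minimizer is $h_T=(2t_P,\chi a^\circ,0)$, where $t_P$ minimizes $P$ and $|t_P-1|\le4/\beta$. The derivative in $\chi$ is

$$\tfrac\theta8\big(\chi|\varphi'(\theta)|-2|\varphi'(\chi\theta)|\big).$$

Since $|\varphi'|$ is non-increasing, $1\le\chi\le2$.

At $h_T$, an inactive table example has prediction at least $1+s/4$. Integrating (2) shows that its loss is at most $e^{1-\beta s/4}\le\omega$. An active example has prediction at least $1-4/\beta-2ps$, so its loss is at most $\omega+3ps$. Hence

$$\Lambda(h_T)\le\omega/8+3\pi ps\le\omega,\qquad \lambda\|\chi a^\circ\|^2\le4\omega.$$

Write $h_S=(2t_S,a_S,w_S)$. Since $\Lambda\ge0$ and $\mathcal V_S(h_S)\le\mathcal V_S(h_T)$, we get

$$\mathcal V_S(h_T)-\mathcal V_S(h_S)\le5\omega,\qquad P(t_S)+\lambda\|a_S\|^2+\lambda\|w_S\|^2\le P(t_P)+5\omega .$$

Therefore

$$\mathcal V_T(h_S)-\mathcal V_T(h_T)\le5\omega+\tfrac14\|x^\circ\|\big(\|a_S\|+2\|a^\circ\|\big)\le5\omega+16(\sqrt5+2)\,\omega .$$

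Thus $\nabla(S,T)\le78\omega\le\nabla$, which is item 1 of Lemma 14.

*Step 6: counting.* The table has $J=2^q(n-1)\ge\pi/(64\lambda\epsilon L^3)$ entries, and

$$\pi=L^{-7}\min\Big\{1,\ \beta\omega,\ \omega\sqrt{\lambda d/\epsilon}\Big\}\ge L^{-16}\lambda\epsilon\,m_* .$$

Lemma 14 gives $B\ge dm_*/(5120L^{19})\ge L^{-20}dm_*$. ∎

### A.5 One-Pass Training

**Proof of Corollary 10.** The source and target in Section A.4 are unweighted samples of equal size. Stream the source and then the target. The regularized empirical risk of this stream is $F$, and the memory state between the two parts serves as the message. The lower bound follows.

For the upper bound, apply Lemma 13 with $D_z(h)=\ell(\langle h,x\rangle,y)$, $\bar h=0$ and $\nabla=1$. This is valid because $\min E\le\varphi(0)\le1$. Maintain $m$ independent uniform examples by reservoir sampling, and round them as in Section A.1. ∎

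The lower bound also covers the formulation of Andoni et al. (2020), which includes a regularized intercept. Replace each example $(x,1)$ by the pair $(x,1)$ and $(-x,-1)$. The objective is then even and convex in the intercept, so setting the intercept to zero never increases it.

## References

A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 2002.

A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. *APPROX/RANDOM*, 2020.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

P. Buzzega, M. Boschini, A. Porrello, D. Abati, and S. Calderara. Dark experience for general continual learning: a strong, simple baseline. *NeurIPS*, 2020.

A. Chen and Y. Feng. Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876, 2026.

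X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

M. E. Khan and S. Swaroop. Knowledge-adaptation priors. *NeurIPS*, 2021.

J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

I. Kuzborskij and F. Orabona. Stability and hypothesis transfer learning. *ICML*, 2013.

Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.

M. Matena and C. Raffel. Merging models with Fisher-weighted averaging. *NeurIPS*, 2022.

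S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Wang, J. A. Mendez, C. Shui, F. Zhou, D. Wu, G. Xu, C. Gagné, and E. Eaton. Gap minimization for knowledge sharing and transfer. *JMLR*, 24, 2023.
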